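# On the attainable breakdown points of locally uniformly linearizable location and scale functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which breakdown points in the Kuiper metric an affinely equivariant location-scale functional on the real line can have simultaneously at different distributions. One explicit inequality for pairs of distributions is necessary and sufficient. Whenever it holds, the prescribed values are reached or exceeded by a functional which is infinitely Fréchet differentiable wherever they are positive. If $\Delta(P)$ denotes the largest atom of $P$, it follows that the classical upper bound $(1-\Delta(P))/2$ cannot be attained at all $P$, and that $c(1-\Delta(P))$ can be guaranteed if and only if $c\le 1/3$. On the distributions with $\Delta(P)<1/2$ the unimprovable breakdown points are exactly $\min\{b,1-b-\Delta(P)\}$ with $1/4\le b\le 1/2$.

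## 1 Contents

Section 2 describes the problem, earlier work and the results. Section 3 fixes the definitions. In Section 4 we prove an inequality which links the breakdown points of a functional at two distributions. In Section 5 we construct a smooth functional for any prescribed values which satisfy this inequality. Section 6 derives the consequences and compares them with known functionals.

## 2 Introduction

Davies [2] asked for affinely equivariant location and scale functionals which have a large domain and a high breakdown point, and which can be linearized uniformly on Kuiper neighbourhoods. Write $\Delta(P)$ for the mass of the largest atom of $P$, and $W(\eta)=\{P:\Delta(P)<\eta\}$. Theorems 4.2 and 4.3 of [2] give M-functionals $M$ which are locally uniformly linearizable on $W(1/2)$ and whose Kuiper breakdown points satisfy
$$\min\{\epsilon_0,\ 1/2-\Delta(P)\}\ \le\ \epsilon^*(M,P)\ \le\ (1-\Delta(P))/2. \tag{1}$$
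The constant $\epsilon_0<1/2$ depends on the score functions and equals $0.427$ in the example of [2]. The upper bound holds for all equivariant functionals (Davies [1], Davies and Gather [3]). This leaves open what can be attained between the two bounds, and how much of the gap is the price of differentiability.

Without differentiability, the MAD has breakdown point $1/2-\Delta(P)$ on $W(1/2)$. Davies and Gather [3, Section 5.2] modify it so that its coverage depends on the atoms. They report a breakdown point of $(1-\Delta(P))/2$ for the stronger Kuiper metric based on three intervals, but only $(1-\Delta(P))/3$ for the one-interval metric of [2]; see also [1] and [4]. Among differentiable functionals, the closest results are those of Dudley, Sidenko and Wang [6]. They show that the $t$ functional with $k>1$ degrees of freedom is analytic on $W(k/(k+1))$. Its contamination breakdown point at continuous distributions is $1/(k+1)$ (Dümbgen and Tyler [7]), so a larger domain is paid for by a breakdown point tending to zero.

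We answer both questions for the metric of [2]. For non-degenerate $P$ and $P'$ put
$$D(P,P')=\inf_{z\in\mathbb R}\max\Big\{1-\Delta(P),\ \Delta(P)-P'(\{z\}),\ P'((-\infty,z)),\ P'((z,\infty))\Big\}. \tag{2}$$
Let $\beta\ge0$ be an affinely invariant function of $P$. Our main result (Theorems 4.1 and 5.1) is that an equivariant functional with $\epsilon^*(T,P)\ge\beta(P)$ for all $P$ exists if and only if
$$\beta(P)+\beta(P')\le D(P,P')\qquad\text{for all non-degenerate }P,P'. \tag{3}$$
The functional can then be chosen infinitely Fréchet differentiable wherever $\beta>0$. Differentiability therefore costs nothing in breakdown point. Three consequences are the following.

- On $W(1/2)$ every equivariant functional has breakdown point at most $\min\{b,1-b-\Delta(P)\}$ for some $b\in[1/4,1/2]$. Each of these bounds is attained by a locally uniformly linearizable functional.
- There is a functional, smooth at every non-degenerate distribution, with breakdown point at least $(1-\Delta(P))/3$. No functional, smooth or not, allows a larger constant than $1/3$.
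- For any $\epsilon_0<1/2$ there is a functional, smooth at every non-degenerate distribution, whose breakdown point is always positive and strictly exceeds the lower bound in (1).

The definition of linearizability in [2] also asks for influence functions of positive variance. This necessarily fails at some non-degenerate distributions, so we treat it separately. We prove it on all of $W(1/2)$ for the first of the three results. For general $\beta$ we prove it when $\Delta(P)<1/5$, and when neither end of the support is an atom.

Several ingredients are not new. The upper bound is a two-point argument of the kind used in [1], [3], Donoho and Liu [5] and He and Simpson [9]. The additional step is to compare two distributions of different shapes, one of them shrunk onto an atom of the other. The scale functional is a smoothed relative of the length of the shorth (Grübel [8]), and the idea of letting the coverage depend on the atoms comes from [1] and [3]. The location functional is an M-functional with preliminary scale (Huber [10]). On $W(1/2)$ the novelty lies in the upper bound, since the $t$ functionals turn out to attain it as well (Theorem 6.2).

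## 3 Local uniform linearity

### 3.1 Notation and definitions

Let $E$ be the space of finite signed Borel measures on $\mathbb R$ with the norm $\|\nu\|=\sup_I|\nu(I)|$. The supremum is over all intervals, including points and half-lines. The Kuiper metric is $d(P,Q)=\|P-Q\|$, and $B(P,\epsilon)$ is the set of distributions $Q$ with $d(P,Q)\le\epsilon$. The non-degenerate distributions form the set $W(1)$.

A *functional* is a map $T=(T_L,T_S)$ from an affinely invariant set of distributions to $\mathbb R\times(0,\infty)$ such that
$$T_L(P^g)=g(T_L(P)),\qquad T_S(P^g)=|\alpha|\,T_S(P),$$
where $P^g$ is the image of $P$ under $g(u)=\alpha u+\gamma$, $\alpha\neq0$. As in [2], the breakdown point $\epsilon^*(T,P)$ is the supremum of those $\epsilon>0$ for which $T$ is defined on $B(P,\epsilon)$ and $|T_L|+|\log T_S|$ is bounded there. It is zero if there is no such $\epsilon$.

We keep the labels of [2] and take a quadratic remainder. The functional $T$ is *locally uniformly linearizable* at $P$ if there are a constant $C$ and influence functions $\mathrm{IF}(\cdot,Q)$ such that the following hold for all $Q,Q'$ near $P$.

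- **L1.1** $\mathrm{IF}(\cdot,Q)$ has bounded variation.
- **L1.2** $\sup_u|\mathrm{IF}(u,Q)-\mathrm{IF}(u,P)|\le C\,d(Q,P)$.
- **L1.3** $\int \mathrm{IF}(u,Q)\,dQ(u)=0$.
- **L1.4** Both components of $\mathrm{IF}(\cdot,P)$ have positive variance under $P$.
- **L2** $|T(Q')-T(Q)-\int \mathrm{IF}(u,Q)\,dQ'(u)|\le C\,d(Q,Q')^2$.

Condition L1.4 cannot hold on all of $W(1)$. By equivariance $p\mapsto T_S(p\delta_1+(1-p)\delta_{-1})$ is symmetric about $p=1/2$, so its derivative vanishes there.

### 3.2 Smooth functionals

We call $T$ *smooth* at $P$ if, near $P$, it is the restriction of an infinitely Fréchet differentiable map on a neighbourhood of $P$ in $E$.

Let $h$ have finite variation $\|h\|_v$. Writing its monotone parts as integrals of indicators of half-lines gives
$$\Big|\int h\,d\nu\Big|\le(\sup|h|+\|h\|_v)\,\|\nu\|. \tag{4}$$

**Lemma 3.1** *If $T$ is smooth at $P$, then L1.1–L1.3 and L2 hold with $\mathrm{IF}(u,Q)=T'(Q)(\delta_u-Q)$.*

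PROOF: Let $\ell$ be a bounded linear form on $E$ and put $h(u)=\ell(\delta_u)$. For $u_0<\dots<u_n$ and signs $\sigma_i$, the distribution function of $\sum\sigma_i(\delta_{u_i}-\delta_{u_{i-1}})$ takes values in $\{-1,0,1\}$. This measure therefore has norm at most 2, and so $\|h\|_v\le2\|\ell\|$. By (4) the form $\nu\mapsto\int h\,d\nu$ is continuous. It agrees with $\ell$ on the finitely supported measures, which are dense in $E$ by the Glivenko–Cantelli theorem. Hence $\ell(\nu)=\int h\,d\nu$.

Applying this to the components of $T'(Q)$ gives L1.1, L1.3 and $\int\mathrm{IF}(u,Q)\,dQ'(u)=T'(Q)(Q'-Q)$. The first two derivatives of $T$ are bounded near $P$, and $\|\delta_u-Q\|\le1$. Thus L1.2 and L2 follow from Taylor's formula. $\square$

## 4 An upper bound for pairs of distributions

We call $\beta:W(1)\to[0,\infty)$ *admissible* if it is affinely invariant and satisfies (3). From (2) we have
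$$\max\{1-\Delta(P),\ \Delta(P)-\Delta(P')\}\ \le\ D(P,P')\ \le\ \max\{\Delta(P),\ 1-\Delta(P)\}, \tag{5}$$
where the right-hand inequality follows on taking $z$ to be a median of $P'$. Taking $z$ to be a largest atom shows that $D(P,P)=1-\Delta(P)$. Consequently an admissible $\beta$ with $b=\sup\beta$ satisfies
$$\beta(P)\le(1-\Delta(P))/2, \tag{6}$$
$$\beta(P)+b\le\max\{\Delta(P),\ 1-\Delta(P)\}. \tag{7}$$

**Lemma 4.1** *Let $P(\{x\})=a$. Let $l',a',r'$ be the masses of $P'$ to the left of, at, and to the right of $z$. Let $P'_\lambda$ be the image of $P'$ under $u\mapsto x+\lambda(u-z)$. Then*
$$\limsup_{\lambda\downarrow0}d(P,P'_\lambda)\le m:=\max\{1-a,\ a-a',\ l',\ r'\}.$$

PROOF: Let $l$ and $r$ be the masses of $P$ to the left and right of $x$. Given $\eta>0$, choose $N=(x-h,x+h)$ with $P(N\setminus\{x\})<\eta$. Take $\lambda$ so small that $P'_\lambda(N)>1-\eta$. Let $I$ be an interval.

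If $x\notin I$, then $P(I)\le1-a$ and $P'_\lambda(I)\le\max\{l',r'\}$, so the two differ by at most $m$.

If $x\in I$, then $P'_\lambda(I)-P(I)\le1-a$. The set $I\cap(x,\infty)$ either lies in $(x,x+h)$ or contains it. In both cases $P-P'_\lambda$ gives it mass at most $(r-r')^++\eta$. The same argument applies on the left, so
$$P(I)-P'_\lambda(I)\le a-a'+(l-l')^++(r-r')^++2\eta .$$
As $l+a+r=l'+a'+r'$, the sum $a-a'+(l-l')^++(r-r')^+$ equals one of $a-a'$, $r'-r$, $l'-l$ and $0$. Each of these is at most $m$. $\square$

**Theorem 4.1** *For every functional $T$ the function $\epsilon^*(T,\cdot)$ is admissible.*

PROOF: Affine invariance follows from that of $d$. Suppose that $\epsilon^*(T,P)+\epsilon^*(T,P')>D(P,P')$. Take $x$ with $P(\{x\})=\Delta(P)$, and take $z$ such that the number $m$ of Lemma 4.1 is smaller than this sum. Choose $\epsilon,\epsilon'\ge0$ with $\epsilon+\epsilon'>m$, each of them either zero or strictly below the corresponding breakdown point. For small $\lambda$,
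$$Q_\lambda=\frac{\epsilon'P+\epsilon P'_\lambda}{\epsilon+\epsilon'}\in B(P,\epsilon)\cap B(P'_\lambda,\epsilon').$$
At least one of $\epsilon,\epsilon'$ is positive, so $T$ is defined at $Q_\lambda$.

If $\epsilon>0$, then $T_S(Q_\lambda)$ is bounded away from zero. The same is true if $\epsilon=0$, since then $Q_\lambda=P$. On the other hand, $Q_\lambda$ is the image under $u\mapsto x+\lambda(u-z)$ of a member of $B(P',\epsilon')$. Equivariance gives $T_S(Q_\lambda)=O(\lambda)$, a contradiction. $\square$

The case $P=P'$ is the upper bound in (1).

## 5 A smooth functional with prescribed breakdown points

Throughout this section $\beta$ is admissible and $b=\sup\beta>0$. By (6), $b\le1/2$. We set
$$\mathcal D=\{Q: d(Q,P)<\beta(P)\text{ for some }P\},\qquad \mathcal P_1=\{P:\beta(P)>0,\ \Delta(P)+\beta(P)>1-b\}.$$
The set $\mathcal D$ is open and affinely invariant, and $\{\beta>0\}\subset\mathcal D\subset W(1)$.

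**Theorem 5.1** *There is a functional $T$ with domain $\mathcal D$ which has the following properties.*

*(a) $\epsilon^*(T,P)\ge\beta(P)$ for all $P\in W(1)$.*

*(b) $T$ is smooth at every $Q\in\mathcal D$. In particular L1.1–L1.3 and L2 hold there.*

*(c) L1.4 holds at $Q\in\mathcal D$ in each of the following cases:*

- *(i) $\Delta(Q)<1/5$;*
- *(ii) neither end of the support of $Q$ is an atom (an infinite end is not an atom);*
- *(iii) $\Delta(Q)<1/2$ and $\mathcal P_1$ is empty.*

The proof occupies Sections 5.1–5.4. We give each interval a weight, which is positive only if the interval has large mass and cannot be a short interval around an atom of a protected distribution. The scale is the length at which the accumulated weight reaches one.

### 5.1 Weights for intervals

For $\nu\in E$, an interval $I$ and $x\in\mathbb R$ write $I_x^-=I\cap(-\infty,x)$, $I_x^+=I\cap(x,\infty)$ and
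$$y(\nu,I,x)=\big(\nu(I),\ \nu(\{x\}),\ \nu(I_x^-),\ \nu(I_x^+)\big)\in\mathbb R^4.$$
The configurations to be excluded form the open set
$$F=\bigcup_{P\in\mathcal P_1}\big\{y:\ y_1<\Delta(P)+\beta(P),\ \ y_2>\Delta(P)-\beta(P),\ \ y_3<\beta(P),\ \ y_4<\beta(P)\big\}.$$
If $P\in\mathcal P_1$, then $\Delta(P)>1/2$ by (7), and hence $\Delta(P)-\beta(P)>1/4$ by (6). So $y_2>1/4$ on $F$.

Let $\Theta$ be an infinitely differentiable distribution function whose density is positive exactly on $(0,1)$. Let $\xi_1,\dots,\xi_4$ be independent with distribution function $\Theta$, and define
$$\zeta(y)=1-\Theta(20y_2-4)\,\Pr\{(y_1-\xi_1,\ y_2+\xi_2,\ y_3-\xi_3,\ y_4-\xi_4)\in F\}.$$
The probability is the convolution of an indicator with a smooth density of compact support. The set $F$ is stable under decreasing $y_1,y_3,y_4$ and under increasing $y_2$. This gives the following properties.

- **Z1** $0\le\zeta\le1$, and $\zeta$ has bounded derivatives of all orders.
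- **Z2** $\zeta=0$ on $F$, and $\zeta(y)=1$ if $y_2\le1/5$.
- **Z3** $\zeta$ is non-decreasing in $y_1,y_3,y_4$ and symmetric in $y_3,y_4$.

The weight of $I$ is
$$w(\nu,I)=\Theta\big(\nu(I)-(1-b)\big)\prod_{x\in\mathbb R}\zeta\big(y(\nu,I,x)\big). \tag{8}$$
By Z2 only finitely many factors in the product differ from 1, and at most four if $\nu$ is a distribution. The weight vanishes unless $\nu(I)>1/2$. By Z3 it is unchanged if the same affine map is applied to $\nu$ and $I$.

**Lemma 5.1** *Let $0\le\epsilon<\beta(P)$. There is an $r_0>0$ such that $w(\nu,I)=0$ whenever $\nu\in E$, $\|\nu-P\|\le\epsilon$ and $I$ has length at most $2r_0$.*

PROOF: Put $\eta=\beta(P)-\epsilon$. Every sufficiently short interval $I$ contains a point $x$ with
$$P(I\setminus\{x\})<\eta. \tag{9}$$
Otherwise there are counterexamples $I_n$ whose lengths tend to zero. As $P(I_n)\ge\eta$, a subsequence converges to a point $x_0$. Along it $P(I_n\setminus\{x_0\})\to0$, which is a contradiction.

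Let $x$ satisfy (9) and put $a=P(\{x\})$. Then $\nu(I)<a+\beta(P)$. If $a+\beta(P)\le1-b$, the first factor in (8) vanishes. Otherwise (7) gives $a>\min\{\Delta(P),1-\Delta(P)\}$. This forces $a=\Delta(P)$, and so $P\in\mathcal P_1$. Moreover $\nu(\{x\})>a-\beta(P)$ and $\nu(I_x^\pm)<\eta+\epsilon=\beta(P)$. Thus $y(\nu,I,x)\in F$, and the factor belonging to $x$ vanishes. $\square$

**Lemma 5.2** *Let $0\le\epsilon<\beta(P')$ and $\kappa=(\beta(P')-\epsilon)/2$. If $Q\in B(P',\epsilon)$ and $P'(I)\ge1-\kappa$, then $w(Q,I)\ge\Theta(\kappa)^{17}$.*

PROOF: Write $\beta'=\beta(P')$. We have $Q(I)\ge1-\beta'+\kappa\ge1-b+\kappa$, so the first factor in (8) is at least $\Theta(\kappa)$.

Fix $x$, let $y=y(Q,I,x)$, and suppose that all $\xi_i\le\kappa$. Then
$$y_1-\xi_1\ge1-\beta',\qquad y_2+\xi_2\le P'(\{x\})+\beta',$$
$$y_3-\xi_3\ge P'((-\infty,x))-\beta',\qquad y_4-\xi_4\ge P'((x,\infty))-\beta'.$$
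Suppose this perturbed point lies in the part of $F$ contributed by some $P$. Then all four terms in (2), with $z=x$, are strictly smaller than $\beta(P)+\beta'$. This contradicts (3). Hence $\zeta(y)\ge\Theta(\kappa)^4$. At most four such factors differ from 1, and the lemma follows. $\square$

### 5.2 The functional and its breakdown point

Let $I_{t,r}=(t-r,t+r)$, and let $d\mu=r^{-2}\,dt\,dr$ on $\mathbb R\times(0,\infty)$. The measure $\mu$ is invariant under the action of affine maps on intervals. For any distribution $Q$ we have $\int Q(I_{t,r})\,dt=2r$, and hence
$$\mathrm{Leb}\{t:Q(I_{t,r})>c\}\le2r/c. \tag{10}$$
For $s>0$ define
$$\Lambda(Q,s)=\int e^{-r/s}\,w(Q,I_{t,r})\,d\mu,\qquad G(Q,s)=\frac18\int\frac rs\,e^{-r/s}\,\Theta\big(Q(I_{t,r})-\tfrac12\big)\,d\mu .$$
The function $G$ is needed only for part (c). By (10), and since $s\,\partial_s\{(r/s)e^{-r/s}\}\le(r/s)^2e^{-r/s}$,
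$$0\le G\le1/2,\qquad s\,\partial_sG\le1/2. \tag{11}$$

Let $\epsilon<\beta(P)$ and $Q\in B(P,\epsilon)$. Take $r_0$ from Lemma 5.1. Take $\kappa$ as in Lemma 5.2, with $P'=P$, and choose $K$ with $P((-K,K))\ge1-\kappa$. If $r\ge2K$ and $|t|\le r/2$, then $I_{t,r}\supset(-K,K)$. The two lemmas and (10) therefore give
$$\Theta(\kappa)^{17}\int_{2K}^\infty e^{-r/s}\,\frac{dr}r\ \le\ \Lambda(Q,s)\ \le\ 4\int_{r_0}^\infty e^{-r/s}\,\frac{dr}r. \tag{12}$$
Both bounds tend to $0$ as $s\downarrow0$ and to $\infty$ as $s\to\infty$. Furthermore $\partial_s\Lambda>0$. So for each $Q\in\mathcal D$ the equation
$$\Lambda(Q,S(Q))=1$$
has a unique solution. By (12), $\log S$ is bounded on $B(P,\epsilon)$.

We set
$$T_S(Q)=S(Q)\exp\{-G(Q,S(Q))\}.$$
With $\psi(v)=\tanh(v/c)$ for a fixed $c>0$, we define $T_L(Q)$ as the unique solution of
$$\int\psi\Big(\frac{u-T_L(Q)}{T_S(Q)}\Big)\,dQ(u)=0. \tag{13}$$
The invariance of $w$ and $\mu$ and the oddness of $\psi$ show that $T$ is equivariant.

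By (11), $\log T_S$ is bounded on $B(P,\epsilon)$. On this ball $Q((-K,K))\ge p:=1-\kappa-\epsilon$, and $p>1-\beta(P)\ge1/2$. If $|T_L(Q)|>K$, then (13) implies
$$p\,\psi\Big(\frac{|T_L(Q)|-K}{T_S(Q)}\Big)\le1-p .$$
As $(1-p)/p<1$, it follows that $T_L$ is bounded on the ball too. This proves (a).

### 5.3 Smoothness

Fix $Q\in\mathcal D$ and $P$ with $d(Q,P)<\beta(P)$. Let $X=\{x:Q(\{x\})\ge1/5\}$. Choose $\delta\in(0,1/6]$ so small that $d(Q,P)+\delta<\beta(P)$ and $Q(\{x\})+\delta\le1/5$ for all $x\notin X$. Let $U=\{\nu\in E:\|\nu-Q\|<\delta\}$.

For $\nu\in U$ the product in (8) may be restricted to the finite set $X$. Hence $w(\nu,I)$ is a fixed function, with bounded derivatives of all orders, of the quantities
$$\nu(I)\qquad\text{and}\qquad\nu(\{x\}),\ \nu(I_x^-),\ \nu(I_x^+)\quad(x\in X). \tag{14}$$
These are linear forms of norm at most 1. So $w(\cdot,I)$ is infinitely differentiable on $U$, and each derivative is bounded uniformly in $I$.

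The function $w(\cdot,I_{t,r})$ vanishes identically on $U$ unless $Q(I_{t,r})>1/3$. By Lemma 5.1 it also vanishes unless $r>r_0$, for some $r_0>0$. Let $s$ range over a compact subset of $(0,s_1)$. Every derivative in $(\nu,s)$ of the integrand of $\Lambda$ is then bounded by a constant multiple of
$$e^{-r/s_1}\,\mathbf 1\{r>r_0,\ Q(I_{t,r})>1/3\}.$$
For $G$ the corresponding bound is $r\,e^{-r/s_1}\mathbf 1\{Q(I_{t,r})>1/3\}$. Both bounds are $\mu$-integrable by (10). Thus $\Lambda$ and $G$ are infinitely differentiable on $U\times(0,\infty)$ and may be differentiated under the integral sign.

As $\partial_s\Lambda>0$ at $(Q,S(Q))$, the implicit function theorem shows that $S$ is smooth at $Q$. The unknown is real, so completeness of $E$ is not needed. Hence $T_S$ is smooth at $Q$.

Each derivative of $\psi((u-t)/s)$ with respect to $(t,s)$, viewed as a function of $u$, has supremum and variation bounded locally uniformly in $(t,s)$. By (4), $\int\psi((u-t)/s)\,d\nu(u)$ is infinitely differentiable in $(\nu,t,s)$. Its $t$-derivative is negative at $\nu=Q$. A second application of the implicit function theorem proves (b).

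### 5.4 The influence function

Keep $Q$ and $X$ as above. In case (iii) we have $\zeta\equiv1$ and we take $X=\emptyset$. Write $S=S(Q)$ and $h(u)=(\log T_S)'(Q)(\delta_u)$. The influence function of $T_S$ is $T_S(Q)(h-\int h\,dQ)$. Implicit differentiation gives
$$h=-c_1h_1-h_2,\qquad c_1=\frac{1-S\,\partial_sG}{S\,\partial_s\Lambda},$$
where $h_1(u)$ and $h_2(u)$ are the derivatives of $\Lambda(\cdot,S)$ and $G(\cdot,S)$ at $Q$ in the direction $\delta_u$. By (11), $c_1>0$.

We have
$$h_2(u)=\frac18\int\frac rS\,e^{-r/S}\,\Theta'\big(Q(I_{t,r})-\tfrac12\big)\,\mathbf 1\{u\in I_{t,r}\}\,d\mu .$$
By (14), $h_1$ is a $\mu$-integral over $I=I_{t,r}$ of linear combinations of the indicators of $I$, $I_x^\pm$ and $\{x\}$, with $x\in X$. By Z3 the coefficients of $I$ and $I_x^\pm$ are non-negative. By dominated convergence $h$ is continuous outside $X$.

Let $m$ be a median of $Q$ which lies in its support. Only intervals with $Q(I)>1/2$ contribute to $h_1$ and $h_2$, and all of these contain $m$. Therefore $h_1$ and $h_2$ are non-decreasing on
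$$J=\{u\le m:\ u<x\text{ for all }x\in X\}.$$

Suppose that $u_1<u_2$ lie in $J$ and that $Q((-\infty,u_1])<1/2$. Consider the intervals whose left end is slightly larger than $u_1$ and whose right end is large. They contain $u_2$ but not $u_1$, they have mass exceeding $1/2$, and they form a set of positive $\mu$-measure. Hence $h_2(u_1)<h_2(u_2)$, and so $h(u_1)>h(u_2)$.

Such points $u_1,u_2$ can be found in the support of $Q$. In cases (i) and (iii) the set $X$ is empty. We take $u_2=m$, and for $u_1$ the smallest $\alpha$-quantile, where $0<\alpha<1/2-\Delta(Q)$. In case (ii) we take two support points sufficiently near the lower end of the support. In the same way we find support points $u_3<u_4$ outside $X$ with $h(u_3)<h(u_4)$. By continuity $h$ is not $Q$-almost surely constant, which is L1.4 for $T_S$.

Put $v(u)=(u-T_L(Q))/T_S(Q)$. Differentiating (13) shows that the influence function of $T_L$ is, up to an additive constant, a positive multiple of
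$$\psi(v(u))-c_2h(u),\qquad c_2=\int v\,\psi'(v)\,dQ .$$
Suppose this is $Q$-almost surely constant. By continuity it takes the same value at $u_1,\dots,u_4$. As $\psi$ is strictly increasing, the first pair gives $c_2<0$ and the second gives $c_2>0$. This contradiction proves (c) and completes the proof of Theorem 5.1. $\square$

If $Q\in\mathcal D$ is normal, then $c_2=0$, and the efficiency of $T_L$ tends to 1 as the tuning constant $c$ tends to infinity. The choice of $c$ does not affect Theorem 5.1.

### 5.5 A smooth weighted average

The final functional in [2] is a weighted mean, and the same step can be taken here. Put
$$\omega_Q(u)=\exp\Big\{-\Big(\frac{u-T_L(Q)}{5\,T_S(Q)}\Big)^2\Big\}.$$
Let $T^w(Q)$ consist of the mean and standard deviation of the distribution proportional to $\omega_Q\,dQ$.

**Theorem 5.2** *Parts (a) and (b) of Theorem 5.1 hold for $T^w$.*

PROOF: Smoothness follows from (4) and the chain rule. Let $\epsilon<\beta(P)$. By (6) there is an $\eta>0$ with $q:=1-\Delta(P)-2\epsilon-2\eta>0$. Choose $K$ with $P([-K,K])>1-\eta$. By (9), applied with this $\eta$, there is an $r_0$ such that $P(I_{t,r_0})<\Delta(P)+\eta$ for all $t$. Then
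$$Q([-K,K]\setminus I_{t,r_0})\ge q\qquad\text{for all }t\text{ and all }Q\in B(P,\epsilon).$$
Uniformly over this ball, $(1+u^2)\omega_Q(u)$ is bounded, and $\omega_Q\ge\omega_0>0$ on $[-K,K]$. So the weighted mean and variance are bounded, and the variance is at least $\omega_0qr_0^2$. $\square$

## 6 Examples

### 6.1 Distributions whose atoms are smaller than one half

For $1/4\le b\le1/2$ put
$$\beta_b(P)=\big(\min\{b,\ 1-b-\Delta(P)\}\big)^+ .$$

**Theorem 6.1** *(a) For every functional $T$ there is a $b\in[1/4,1/2]$ such that $\epsilon^*(T,P)\le\beta_b(P)$ for all $P\in W(1/2)$.*

*(b) For every such $b$ there is a smooth functional $T_b$ with domain $W(1-b)$ and $\epsilon^*(T_b,\cdot)=\beta_b$. It satisfies L1.1–L1.4 and L2 at every point of $W(1/2)$.*

PROOF: (a) Let $b=\sup_P\epsilon^*(T,P)$. If $b\ge1/4$, apply Theorem 4.1 and (7). Otherwise $\epsilon^*(T,P)<1/4=\beta_{1/4}(P)$ on $W(1/2)$.

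(b) We use (5) to check (3). If $\beta_b(P)>0$, then $\beta_b(P)+\beta_b(P')\le1-\Delta(P)\le D(P,P')$. If $\beta_b(P)=0$, then $\beta_b(P')\le(1-\Delta(P'))/2\le D(P,P')$, because $(1-\Delta(P'))/2$ is the mean of the two terms on the left of (5). So $\beta_b$ is admissible. Here $\mathcal D=W(1-b)$ and $\mathcal P_1=\emptyset$, and Theorem 5.1 gives everything except the inequality $\epsilon^*(T_b,\cdot)\le\beta_b$.

Let $P\in W(1-b)$. Mixing $P$ with a point mass at its largest atom leaves $W(1-b)$ at distance $1-b-\Delta(P)$. So the breakdown point is at most this number. Next take $P_1$ with $\Delta(P_1)=1-2b\le1/2$. Then $\epsilon^*(T_b,P_1)\ge b$ and $D(P_1,P)\le2b$, so Theorem 4.1 gives $\epsilon^*(T_b,P)\le b$. $\square$

A larger $b$ is better at $\Delta=0$ and worse near $\Delta=1/2$. The $\beta_b$ are therefore exactly the unimprovable breakdown functions on $W(1/2)$. The choice $b=1/2$ removes $\epsilon_0$ from (1).

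If $\epsilon^*(T,P')=1/2$ at even one distribution $P'$, then (7) gives
$$\epsilon^*(T,P)\le|1/2-\Delta(P)|\qquad\text{for all }P\in W(1).$$
For such functionals neither the term $1/2-\Delta(P)$ in (1) nor the domain $W(1/2)$ can be improved: the breakdown point is zero at every $P$ with $\Delta(P)=1/2$.

Theorem 6.1 also yields an optimality property of the $t$ functionals. With $v=(u-t)/s$, the $t$ functional with $k$ degrees of freedom is the solution $(t,s)$ of
$$\int\gamma(v)\,dQ(u)=\Big(\frac1{k+1},\,0\Big),\qquad\gamma(v)=\Big(\frac{v^2}{k+v^2},\ \frac{\sqrt k\,v}{k+v^2}\Big). \tag{15}$$
For $k>1$ there is exactly one solution if $\Delta(Q)<k/(k+1)$, and none otherwise ([6], Theorem 6 of the long version).

**Theorem 6.2** *For $1<k\le3$ the $t$ functional has breakdown point $\beta_b$ with $b=1/(k+1)$.*

PROOF: Let $\epsilon<\beta_b(P)$, and let $(t_n,s_n)$ solve (15) for $Q_n\in B(P,\epsilon)$.

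Suppose that $s_n\to0$. By (9) there are $r_0>0$ and $p<1-b$ with $Q_n(I_{t_n,r_0})\le p$ for all $n$. The first component of the integral in (15) then has lower limit at least $1-p>b$, which is impossible.

Suppose that $s_n+|t_n|\to\infty$. The map $\gamma$ takes values on the circle with centre $(1/2,0)$ and radius $1/2$, and it has the same limit at $\pm\infty$. Along a subsequence $\gamma((u-t_n)/s_n)$ therefore converges to a single point of the circle, uniformly for $u$ in compact sets. Some compact interval has $Q_n$-mass at least $p>1-b$ for all $n$. In the limit the integral is at distance at least $p-1/2>1/2-b$ from the centre, which contradicts (15).

So the breakdown point is at least $\beta_b$. Equality follows as in the last paragraph of the proof of Theorem 6.1. $\square$

The same argument applies to the Cauchy case $k=1$, given existence and uniqueness on $W(1/2)$.

### 6.2 All non-degenerate distributions

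**Theorem 6.3** *Let $f:[0,1)\to[0,\infty)$. A functional with $\epsilon^*(T,P)\ge f(\Delta(P))$ for all $P\in W(1)$ exists if and only if*
$$f(a)+f(a')\le\max\{1-a,\ a-a'\}\qquad\text{for all }a,a'\in[0,1). \tag{16}$$
*It can then be chosen to be smooth at every $P$ with $f(\Delta(P))>0$.*

PROOF: Sufficiency follows from (5) and Theorem 5.1. For necessity let $N$ be the standard normal distribution, and put $P=a\delta_0+(1-a)N$ and $P'=a'\delta_0+(1-a')N$. Take $z=0$ in (2). The last two terms equal $(1-a')/2$, which is the mean of the first two. Now apply Theorem 4.1. $\square$

**Corollary 1** *There is a functional which is smooth on $W(1)$ and satisfies $\epsilon^*(T,P)\ge(1-\Delta(P))/3$. If (16) holds and $f(a)\ge(1-a)/3$ for all $a$, then $f(a)=(1-a)/3$ for all $a$.*

PROOF: The identity
$$\frac{1-a}3+\frac{1-a'}3=\frac23(1-a)+\frac13(a-a')$$
shows that $(1-a)/3$ satisfies (16). For the second claim put $a=(1+a')/2$ in (16). This gives $f(a')\le(1-a')/2-(1-a')/6=(1-a')/3$. $\square$

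The value $(1-\Delta(P))/3$ reported in [3] is thus no defect of the functional used there. It cannot be raised for any atom size without being lowered for another.

**Corollary 2** *For every $\epsilon_0<1/2$ there is a functional which is smooth on $W(1)$ and satisfies*
$$\epsilon^*(T,P)>\big(\min\{\epsilon_0,\ 1/2-\Delta(P)\}\big)^+\qquad\text{for all }P\in W(1).$$

PROOF: Take $b$ with $\max\{\epsilon_0,1/4\}<b<1/2$. On $W(1/2)$ the function $\beta_b$ exceeds the right-hand side by at least $\min\{b-\epsilon_0,1/2-b\}$. Admissible functions form a convex set. So $(1-\theta)\beta_b+\theta(1-\Delta)/3$ is admissible, and it is positive on $W(1)$. For small $\theta>0$ it has the required property, and Theorem 5.1 applies. $\square$

Condition (3) is finer than (16). Let $\mathcal Z$ consist of the non-degenerate distributions which have an atom of mass exceeding $1/2$ at one end of the support, as with heavily zero-inflated data. For $P'\in\mathcal Z$ and every $z$, one of the last two terms in (2) is at least $1-\Delta(P')$. Hence $D(P,P')\ge\max\{1-\Delta(P),1-\Delta(P')\}$. It follows, using (5) when $P'\notin\mathcal Z$, that the function equal to $(1-\Delta)/2$ on $\mathcal Z$ and to zero elsewhere is admissible. So one smooth functional attains the upper bound in (1) throughout $\mathcal Z$.

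### 6.3 Comparison with total variation

The bound $(1-\Delta(P))/2$ also holds for total variation balls [3]. Attaining it in that metric has a cost in the Kuiper metric.

**Theorem 6.4** *Suppose that $T$ has total variation breakdown point $1/3$ at some $P_1$ with $\Delta(P_1)=1/3$. Then $\epsilon^*(T,P')\le1/3$ for every $P'\in W(1)$.*

PROOF: Write $P_1=\frac13\delta_x+\frac23R$ with $R(\{x\})=0$. Let $P'_\lambda$ be as in Lemma 4.1, with $z$ a median of $P'$. For $0<\eta<1/3$ put
$$Q_\lambda=\tfrac13\delta_x+(\tfrac23-\eta)R+\eta P'_\lambda=(1-\eta)P+\eta P'_\lambda .$$
Here $P$ is a distribution with $P(\{x\})=1/(3(1-\eta))<1/2$. The total variation distance from $Q_\lambda$ to $P_1$ is at most $\eta$, so $T_S(Q_\lambda)$ is bounded away from zero. By Lemma 4.1,
$$\limsup_{\lambda\downarrow0} d(Q_\lambda,P'_\lambda)\le(1-\eta)(1-P(\{x\}))=2/3-\eta .$$
If $\epsilon^*(T,P')>2/3-\eta$, then $T_S(Q_\lambda)=O(\lambda)$, a contradiction. Now let $\eta\uparrow1/3$. $\square$

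### 6.4 Conclusions

By Theorems 4.1 and 5.1, every equivariant functional on the line is matched, at all distributions simultaneously, by one which is smooth wherever the original breakdown point is positive. The only constraint on the breakdown points is (3). For general $\beta$ we have not proved L1.4 at distributions which have both an atom of mass at least $1/5$ and an atom at an end of the support. Computation and finite sample behaviour have not been studied.
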